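# A converse to the cross-ratio bound on the self-concordance parameter of convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^n$, $n\ge3$, be a regular convex cone, let $\nu_{opt}$ be the infimum of the parameters of its logarithmically homogeneous self-concordant barriers, and let $2+\varepsilon$ be the best lower bound on $\nu_{opt}$ given by Hildebrand's cross-ratio construction. We show that the cross-ratios also bound $\nu_{opt}$ from above. If $\varepsilon\le1/\log n$, then $\nu_{opt}\le2+C(n^{1/3}\varepsilon+n\varepsilon^3)$ with an absolute constant $C$. For larger $\varepsilon$ the estimate holds with an additional factor $\log n$. In every dimension and for all $\varepsilon$ below an absolute constant, the order $n^{1/3}\varepsilon+n\varepsilon^3$ is attained by a perturbation of the Lorentz cone. We also give a second lower bound, defined by signed measures on the boundary. For every smooth strictly convex cone with $\nu_{opt}\le3$, the two bounds together determine $\nu_{opt}-2$ up to an absolute factor.

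## 1 Introduction

An interior point method for a conic program accesses the underlying cone through a barrier. Let $K\subset\mathbb R^n$ be a regular convex cone, that is, a closed convex cone which has interior points and contains no line. By a *barrier with parameter* $\nu$ we mean a $C^3$ function $F:K^o\to\mathbb R$ with positive definite Hessian such that

$$|F'''(x)[h]|\le2(F''(x)[h])^{3/2}\qquad\forall\ x\in K^o,\ h\in\mathbb R^n,\tag{1}$$

$$F(x)\to+\infty\quad\text{as }x\to\partial K,\tag{2}$$

$$F(sx)=F(x)-\nu\log s\qquad\forall\ s>0,\ x\in K^o.\tag{3}$$

Here $F^{(j)}(x)[h]$ is the $j$-th derivative in the direction $h$. The standard iteration bounds are proportional to $\sqrt\nu$ [14]. One would therefore like to read off the infimum $\nu_{opt}(K)$ of the possible parameters from the geometry of $K$.

The canonical barrier [10] and the universal barrier [14, 12] show that $\nu_{opt}\le n$. Smaller values are known for cones with special structure. On a homogeneous cone $\nu_{opt}$ is the rank [8], and in particular it equals 2 on the Lorentz cone of any dimension. Hildebrand [9] used projective cross-ratios of chords to obtain a lower bound $\nu_*(K)$ which applies to every cone, including those with smooth boundary. This bound is not exact. Zhang, Fu and Dai [18] computed $\nu_{opt}$ for the 3-dimensional power cone and found a larger value, and Pirau and Hildebrand [15] extended their lower bound to other cones. For $p$-norm cones there are lower bounds which grow with the dimension [5, 15], almost linearly if the barrier is invariant under sign changes [5]. These results leave open whether a small value of $\nu_*$ guarantees a good barrier, and by how much $\nu_*$ can underestimate $\nu_{opt}$.

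We answer both questions, up to a logarithmic factor in part of the range. Put $\varepsilon=\nu_*(K)-2$. For every regular cone of dimension $n\ge3$ with $\varepsilon\le1/\log n$ we construct a barrier which shows that

$$\varepsilon\ \le\ \nu_{opt}(K)-2\ \le\ C\,(n^{1/3}\varepsilon+n\varepsilon^3).\tag{4}$$

For $\varepsilon\ge1/\log n$ we obtain the upper bound $Cn\varepsilon^2\le Cn\varepsilon^3\log n$ (Theorem 5.4). No smoothness, symmetry or algebraic structure is assumed. The right-hand side of (4) is attained, up to an absolute factor, for all $n$ and all $\varepsilon$ below an absolute constant (Theorem 7.1). Thus $n^{-1/3}$ is exactly the order of $\varepsilon$ up to which the cross-ratios guarantee a parameter bounded independently of the dimension. We further identify what the cross-ratios miss. For smooth strictly convex cones with $\nu_{opt}\le3$, a bound defined by signed measures, taken together with $\nu_*$, gives $\nu_{opt}-2$ up to an absolute factor (Theorem 6.1).

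We do not know whether the extra factor for $\varepsilon>1/\log n$ is necessary. Our constants are not explicit, and we do not study the cost of evaluating the barriers.

The paper is organized as follows. Section 2 recalls the cross-ratio bound and introduces convex functions with nearly symmetric Bregman divergence. In Section 3 we show that these functions describe exactly the cones with $\nu_*$ close to 2. Section 4 builds a barrier from smooth approximations of such a function, and Section 5 supplies the approximations and proves the main result. The new lower bound is treated in Section 6, and examples in Section 7. The appendix contains a result of Prékopa type which makes our estimates independent of the dimension.

## 2 The cross-ratio bound and the Bregman divergence

Throughout, $n\ge3$ and $d=n-2$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. A quantity is called *small* if it is below a suitable absolute constant.

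Let $F$ be a barrier, $x\in K^o$ and $p=-F'(x)$, and let $\|\cdot\|$ be the norm defined by $F''(x)$. We use the following facts from [14, Chapter 2]. Homogeneity gives $\langle p,x\rangle=\nu$, $F''[x,\cdot]=p$ and $F'''[x,\cdot,\cdot]=-2F''$. The open unit ball around $x$ lies in $K^o$, and $\|u\|\le\langle p,u\rangle$ for $u\in K$. For $u\in\partial K\setminus\{0\}$ the squared distance $\nu-\langle p,u\rangle^2/\|u\|^2$ from $x$ to the line $\mathbb Ru$ is therefore at least 1. Hence

$$\|u\|^2\le\langle p,u\rangle^2\le(\nu-1)\|u\|^2\qquad\forall\ u\in\partial K.\tag{5}$$

The next lemma is a weak form of [11, Theorem 2].

**Lemma 2.1.** *Let $F$ satisfy (3) with $N$ in place of $\nu$, and let $F''\succ0$. Let $\gamma$ be the least number such that $|F'''(x)[u]|\le2\gamma N^{-1/2}(F''(x)[u])^{3/2}$ whenever $F'(x)[u]=0$. Then $\frac\nu NF$ satisfies (1) for $\nu=(\sqrt2+\gamma)^2$. If $F$ itself satisfies (1), then $\gamma\le N-2$.*

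*Proof.* Put $E=F/N$, write $h=u-sx$ with $E'[u]=0$, and let $r=\sqrt{E''[u]}$. Then

$$E''[h]=s^2+r^2,\qquad E'''[h]=2s^3+6sr^2+E'''[u].\tag{6}$$

The function $\nu E$ satisfies (1) if and only if $E'''[h]\le2\sqrt\nu$ for $s^2+r^2=1$. On this circle $s^3+3sr^2\le\sqrt2$, which gives the first claim. The choice $s=r=2^{-1/2}$ gives $\gamma\le2^{3/2}(\sqrt N-\sqrt2)\le N-2$. □

We also need to differentiate critical values. Let $\Phi$ be $C^3$ and $g(y)=\Phi(y,w(y))$, where $w(y)$ is a branch of nondegenerate critical points of $\Phi(y,\cdot)$. The vector $v=(a,w'[a])$ is $\Phi''$-orthogonal to the $w$-directions, and consequently

$$g^{(j)}[a]=\Phi^{(j)}[v],\qquad j=1,2,3.\tag{7}$$

Define $\nu_*(K)$ as the least $\nu$ such that for every $x\in K^o$ there is a $p$ in the interior of the dual cone $K^*$ with

$$\langle p,u\rangle\le(\nu-1)\langle p,v\rangle\qquad\text{whenever }x=u+v,\quad u,v\in\partial K.\tag{8}$$

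The quotient $-\langle p,u\rangle/\langle p,v\rangle$ is a cross-ratio of the lines spanned by $u,v,x$ and the line in their plane on which $p$ vanishes. By [9, Lemma 3.1], every barrier satisfies (8) with $p=-F'(x)$. Hence $2\le\nu_*\le\nu_{opt}$. By the theorems of Helly and Farkas, $\nu_*$ is also the supremum of $\sum q_k$ over the representations $x=\sum q_ku_k$ with $q_k\ge0$ and linearly independent $u_k\in\partial K\cap(x-\partial K)$. It is thus the best of the explicit bounds in [9, Theorem 5.4]. We shall work only with (8).

If $\langle p,x\rangle=1$, then (8) says that the map $u\mapsto\nu\langle p,u\rangle x-u$ sends $K$ into itself. It follows that $\nu_*$ does not increase when we pass to a linear section meeting $K^o$, and that it is lower semicontinuous along sequences of cones with a regular limit. For $\mathbb R^3_+$ the condition reads $p_ix_i\ge1/\nu$, so $\nu_*(\mathbb R_+^3)=3$.

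Call $K$ *round* if its compact affine sections are strictly convex with $C^1$ boundary. Choose coordinates $(\lambda,y,t)\in\mathbb R\times\mathbb R^d\times\mathbb R$ in which $e=(0,0,1)$ is a boundary point with supporting half-space $\lambda\ge0$. A round cone then takes the form

$$K_f=\operatorname{cl}\{(\lambda,y,t)\mid\lambda>0,\ t\ge\lambda f(y/\lambda)\},$$

where $f:\mathbb R^d\to\mathbb R$ is differentiable, strictly convex and of superlinear growth. We call such functions *admissible*. The conjugate $f^*$ is again admissible, and $K_f^*$ is isomorphic to $K_{f^*}$.

Let $D_f(a,b)=f(a)-f(b)-f'(b)[a-b]$ be the Bregman divergence. We denote by $\mathcal S_\varepsilon$ the class of finite differentiable convex functions such that

$$D_f(a,b)\le(1+\varepsilon)D_f(b,a)\qquad\forall\ a,b.\tag{9}$$

This is a bound on the symmetry coefficient of [1]. The class contains the convex quadratic functions. It is stable under affine substitutions, positive linear combinations, and conjugation of admissible functions.

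**Lemma 2.2.** *Let $U\in\mathcal S_\varepsilon$ with $\varepsilon$ small, $U(0)=0$ and $U'(0)=0$. For every $y$ and $s\ne0$ there is a $\vartheta\in[-1,1]$ with*

$$U(sy)=s^2U(y)\exp\big(\vartheta\varepsilon(5+|\log|s||)\big).\tag{10}$$

*Proof.* Put $\phi(s)=U(sy)$. Inequality (9) for the points $0,s$ gives $(2-\varepsilon)\phi\le s\phi'\le(2+\varepsilon)\phi$. Integration yields (10) for $s>0$, without the summand 5. For the points $\pm1$, inequality (9) now gives

$$\phi(-1)+(3-2\varepsilon)\phi(1)\le(1+\varepsilon)\big(\phi(1)+(3+2\varepsilon)\phi(-1)\big).$$

Hence $\phi(1)\le\exp(5\varepsilon)\phi(-1)$, and likewise with the signs exchanged. □

## 3 3-dimensional linear sections

In this section we show that $\nu_*(K_f)-2$ is comparable to the asymmetry of $D_f$ as soon as either is small. We begin with a qualitative statement. It is proved by the compactness method of Benzécri [3], which Benoist [2] applied to quasisymmetrically convex functions.

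**Lemma 3.1.** *If $\nu_*(K)<3$, then $K$ is round. Moreover, for every $\eta>0$ there is an $\varepsilon>0$ with the following property. If $\phi:\mathbb R\to\mathbb R$ is admissible, $\phi(0)=\phi'(0)=0$, $\min\phi(\pm1)=1$ and $\nu_*(K_\phi)\le2+\varepsilon$, then $\phi$ is within $\eta$ of $s^2$ in $C^1[-3,3]$.*

*Proof.* If $K$ is not round, then some 3-dimensional section is the cone over a planar body with a corner or a boundary segment. Dilations at the corner converge to a sector, and stretchings transversal to the segment converge to a half-strip. In both cases the limit cone is simplicial, so $\nu_*(K)\ge3$.

Now take functions $\phi_j$ as in the statement with $\nu_*(K_{\phi_j})\to2$. We may assume $\phi_j(1)=1$. Their epigraphs contain $[0,1]\times[1,\infty)$ and lie in $\{t\ge\max(0,|y|-1)\}$. Hence a subsequence of the cones converges to a regular cone $K_\infty$, and $\nu_*(K_\infty)=2$.

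For $\nu=2$ the map $u\mapsto2\langle p,u\rangle x-u$ is an automorphism of $K_\infty$ which acts on a compact section as the reflection in $x$. Any two interior rays are exchanged by the reflection in their midpoint for the Hilbert metric. So $K_\infty$ is homogeneous. A 3-dimensional homogeneous cone is simplicial or a Lorentz cone [17], and the first case is excluded. The boundary of $K_\infty$ contains $(1,1,1)$, touches $t=0$ at $(1,0,0)$, and touches $\lambda=0$ at $e$. Thus $K_\infty=K_{s^2}$. Convergence of the epigraphs implies locally uniform convergence of the convex functions and of their derivatives. □

**Lemma 3.2.** *If $f$ is admissible and $\nu_*(K_f)\le2+\varepsilon$ with $\varepsilon$ small, then $f\in\mathcal S_{C\varepsilon}$.*

*Proof.* Restricting $f$ to a line amounts to taking a 3-dimensional section, so we may assume $d=1$. Put

$$\omega=\sup_{y,\ h\neq0}\left|\log\frac{D_f(y+h,y)}{D_f(y-h,y)}\right|.$$

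Let $\phi(s)$ be the multiple of $D_f(y+sh,y)$ with $\min\phi(\pm1)=1$. Then $K_\phi$ is isomorphic to $K_f$, and Lemma 3.1 applies with a small absolute $\eta$ to be chosen below. In particular $\omega\le\eta$. On $\frac14\le|s|\le3$ the function $P(s)=\phi(s)/s^2$ satisfies

$$P=1+O(\eta),\qquad P'=O(\eta),\qquad|P(s)-P(-s)|\le(1+O(\eta))\omega.$$

For $a,b\in[\frac14,3]$ define

$$\delta(a,b)=\frac{b\phi(a)+a\phi(-b)}{a+b},\qquad S(a,b)=\frac{ab}{a+b}\big(P(a)-P(-b)\big).$$

Let $\delta=\delta(1,1)$ and $x=(1,0,\delta)$, and scale the functional in (8) to the form $p=t-\sigma y+\delta'\lambda$. The decomposition $x=(1,0,0)+\delta e$ gives $\delta'=\delta+O(\varepsilon)$. If $\delta(a,b)=\delta$, then $x$ is also the sum of the boundary points $u=\frac b{a+b}(1,a,\phi(a))$ and $v=\frac a{a+b}(1,-b,\phi(-b))$. We compute

$$\langle p,u-v\rangle=\frac{2ab}{a+b}\big(S(a,b)-\sigma\big)+\frac{b-a}{a+b}(\delta'-\delta).$$

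The left-hand side is $O(\varepsilon)$ by (8). Therefore

$$S(a,b)=\sigma+O(\varepsilon)\qquad\text{whenever }\delta(a,b)=\delta.\tag{11}$$

Choose $\kappa,\kappa'=1+O(\eta)$ with $\delta(2\kappa,\kappa/2)=\delta(\kappa'/2,2\kappa')=\delta$. These two expressions are convex functions of $\kappa$ and $\kappa'$ which vanish at 0, and at equal arguments their ratio is at most $\exp\omega$ either way. Hence $|\log(\kappa/\kappa')|\le\omega$. The derivative of $S(\kappa/2,2\kappa)$ with respect to $\kappa$ is $O(\eta)$. By (11),

$$\begin{aligned}\phi(1)-\phi(-1)=2S(1,1)&=S(2\kappa,\kappa/2)+S(\kappa/2,2\kappa)+O(\eta\omega+\varepsilon)\\&=\tfrac{2\kappa}5\big(P(2\kappa)-P(-2\kappa)+P(\kappa/2)-P(-\kappa/2)\big)+O(\eta\omega+\varepsilon).\end{aligned}$$

Taking the supremum over $y,h$, we get $\omega\le(\frac45+O(\eta))\omega+O(\varepsilon)$. For $\eta$ small this means $\omega=O(\varepsilon)$.

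It follows that $E(s,h)=\phi(s+h)-\phi(s-h)-2h\phi'(s)$ is $O(\varepsilon)$ for $|s|+|h|\le3$. Finally,

$$D_\phi(1,-1)-D_\phi(-1,1)=E(1,1)+E(-1,1)-E(0,2)+2E(0,1)=O(\varepsilon),$$

and both divergences equal $4+O(\eta)$. Since $y\pm h$ are arbitrary distinct points, the lemma follows. □

**Lemma 3.3.** *Let $f\in\mathcal S_\varepsilon$ be admissible with $\varepsilon$ small. Every compact section $B=\{u\in K_f\mid\langle p,u\rangle=1\}$ has a relative interior point $o$ such that the squared gauge of $B-o$ lies in $\mathcal S_{C\varepsilon}$. The same holds for every $o'$ with $\pm(o'-o)\in O(\varepsilon)(B-o)$. Moreover, $\nu_*(K_f)\le2+C\varepsilon$.*

*Proof.* After translating $y$, subtracting an affine function from $f$ and scaling $p$, we may assume $f(0)=0$, $f'(0)=0$ and $p=t+\delta\lambda$ with $\delta>0$. Put $o=(1,0,\delta)/(2\delta)$. For $\xi'\in\partial B$ let $\Sigma(\cdot,\xi')$ be the affine function on $B$ which vanishes on the tangent plane at $\xi'$ and equals 1 at $o$. If $\xi,\xi'$ are proportional to $(1,y,f(y))$ and $(1,y',f(y'))$, then

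$$\Sigma(\xi,\xi')=\frac{2\delta\,D_f(y,y')}{(\delta+D_f(y,0))(\delta+D_f(0,y'))}.$$

Thus $\Sigma(\xi,\xi')\le(1+\varepsilon)^3\Sigma(\xi',\xi)$, and by continuity this holds on all of $\partial B$. For the squared gauge $U$ and $r,s\ge0$ we have

$$D_U\big(r(\xi-o),s(\xi'-o)\big)=(r-s)^2+2rs\,\Sigma(\xi,\xi'),$$

which proves the first claim. Replacing $o$ by $o'$ divides $\Sigma(\xi,\xi')$ by $\Sigma(o',\xi')=1+O(\varepsilon)$, which proves the second.

By (10) with $s=-1$, the point $o$ divides every chord of $B$ through it in the ratio $1+O(\varepsilon)$. This is (8) at $o$. Every interior ray of $K_f$ contains the point $o$ of some section, and the last claim follows. □

## 4 Construction of barriers

We now turn smooth approximations $g_\lambda$ of the functions $\lambda f$ into a barrier on $K_f$. No bounds on derivatives with respect to $\lambda$ are required, because these will be produced by averaging. Fix a smooth $\chi\ge0$ with support in $(\frac12,\frac32)$ and $\int\chi(\tau)\,d\tau=\int\tau\chi(\tau)\,d\tau=1$.

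**Assumption 4.1.** *Let $f$ be admissible and let $g_\lambda$, $\lambda>0$, be $C^3$ functions on $\mathbb R^d$. Suppose that they and their derivatives up to order 3 are continuous in $(\lambda,y)$, except for jumps at a discrete set of values of $\lambda$. For each $y,\lambda$ let the form $|a|^2=\int\chi(\tau)g''_{\tau\lambda}(y)[a]\,d\tau$ be positive definite. Assume that there is a number $c_{y,\lambda}$ such that for all $\tau\in[\frac12,2]$ and $a\in\mathbb R^d$*

$$\begin{aligned}|g_{\tau\lambda}(y)-\tau\lambda f(y)-c_{y,\lambda}|&\le\alpha,&\quad|g'_{\tau\lambda}(y)[a]-\tau\lambda f'(y)[a]|&\le\alpha|a|,\\ \big|g''_{\tau\lambda}(y)[a]-\tau|a|^2\big|&\le\beta|a|^2,&|g'''_{\tau\lambda}(y)[a]|&\le\beta|a|^3.\end{aligned}\tag{12}$$

**Lemma 4.2.** *Under Assumption 4.1 with $\alpha$ small and $\beta$ arbitrary, $\nu_{opt}(K_f)\le(\sqrt2+C(\alpha+\beta))^2$.*

*Proof.* For $z\in(0,\infty)\times\mathbb R^d$ define

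$$G(\lambda,y)=\int\chi(\tau)g_{\tau\lambda}(y/\lambda)\,d\tau-\log\lambda,\qquad F(z,t)=\max_{\tau>0}\big(G(\tau z)+2\log\tau-\tau t\big).\tag{13}$$

We show that a multiple of $F$ is the required barrier.

Fix $z=(\lambda,\lambda y)$. Write tangent vectors at $z$ as $k=bz+(0,\lambda a)$ and put $|k|^2=|a|^2+b^2$. For $v$ near 1 and $j\le3$,

$$\frac{d^j}{ds^j}\Big|_{s=0}\Big(G\big(vz+(0,s\lambda a)\big)+\log(v\lambda)\Big)=v^{-j-1}\int\chi(\tau/v)\,g^{(j)}_{\tau\lambda}(y)[a]\,d\tau.$$

The principal terms in (12) contribute the derivatives of $s^2|a|^2/(2v)$ and of an affine function of $(v,s)$. The variable $v$ enters only through a smooth kernel. Hence $G$ is $C^3$, and the error terms keep their bounds, up to absolute factors, when differentiated up to three times in $v$. For $j=2$ and $v=1$ the error vanishes by the definition of $|a|$. We obtain

$$G''(z)[k]=(1+O(\alpha))|k|^2,\qquad G'''(z)[k]=-3b|a|^2-2b^3+O(\alpha+\beta)|k|^3.\tag{14}$$

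Next we determine the domain of $F$. Put $H=\lambda f(y)$ and $m(\tau)=G(\tau z)+2\log\tau$. By (14), $\tau^2m''(\tau)\in[-\frac32,-\frac12]$. By (12), the difference $g_\lambda(y)-\lambda f(y)$ varies by at most $2\alpha$ while $\lambda$ doubles, so $m(\tau)/\tau\to H$ as $\tau\to\infty$. It follows that $\tau(m'(\tau)-H)\in[\frac12,\frac32]$. Thus for $t>H$ the maximum in (13) is attained at a unique nondegenerate point $\tau$, and

$$-\partial_tF=\tau\in\Big[\frac1{2(t-H)},\frac3{2(t-H)}\Big].\tag{15}$$

So $F$ is $C^3$ on $K_f^o$. It satisfies (3) with $\nu=2$ by construction.

By homogeneity it suffices to compute derivatives at points where the maximizer is $\tau=1$. Let $u=(k_0,\dot t)$ be a direction, let $\eta$ be the derivative of the maximizer along $u$, and put $k=k_0+\eta z$. Differentiating the relation $t=G'(\tau z)[z]+2/\tau$, we find

$$F'[u]=G'[k_0]-\dot t=2\eta-G''[k,z].$$

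Suppose that $F'[u]=0$. Since $(1+s\eta)(z+sk_0)=z+sk+s^2\eta k_0$, formula (7) gives

$$F''[u]=G''[k]-2\eta^2,\qquad F'''[u]=G'''[k]+6\eta G''[k]-8\eta^3.$$

By (14) and polarization, $\eta=b/2+O(\alpha)|k|$. The principal terms of $F'''[u]$ then cancel, and

$$F''[u]=|a|^2+\tfrac12b^2+O(\alpha)|k|^2\ge\tfrac14|k|^2,\qquad F'''[u]=O(\alpha+\beta)|k|^3.$$

Moreover $k=0$ forces $\eta=0$ and $u=0$. By (6) we conclude that $F''\succ0$, and Lemma 2.1 applies with $N=2$ and $\gamma=O(\alpha+\beta)$.

It remains to check (2). Since $F$ is convex, it suffices to approach each boundary point along one segment [16, Theorem 7.5]. For boundary points with $\lambda>0$ we let $t\downarrow H$ and use (15). For the points $te$ with $t>0$, relation (15) gives

$$F(sz,t)=F(z,t/s)-2\log s\ge-\tfrac12\log s+\mathrm{const}\qquad\text{as }s\downarrow0.$$

At the origin we use (3). □

## 5 Main result

We obtain the functions $g_\lambda$ from logarithmic Laplace transforms, as in the universal and entropic barriers [14, 6]. Their derivatives are cumulants, and we estimate these first.

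**Lemma 5.1.** *Let $U\in\mathcal S_\varepsilon$ be a function on $\mathbb R^m$ with $\varepsilon$ small, $U(0)=0$ and $U>0$ elsewhere. Let $\ell\ne0$ be linear and $h=\max\{\ell\mid U\le m\}$. For $\tau\in[\frac12,2]$ let $Z_\tau=\int\exp(-\tau U)$, and let $\kappa_j$ be the cumulants of $\ell$ under the density $Z_\tau^{-1}\exp(-\tau U)$. Then*

$$\log\frac{Z_\tau}{Z_1}=-\frac m2\log\tau+O(\varepsilon m),\qquad\kappa_1=O(\varepsilon h),$$

$$\tau\kappa_2=\frac{h^2}{2m}\exp\big(O(\varepsilon\log2m)\big),\qquad\kappa_3=O(\varepsilon)\kappa_2^{3/2}.$$

*Proof.* By convexity $U(ry)\ge rU(y)$ for $r\ge1$. Hence multiplying $U$ by $1+O(\varepsilon)$ changes the logarithm of the integral of $\exp(-\tau U)$ over any linear subspace by $O(\varepsilon m)$. The first estimate follows, since $\tau U(y)=(1+O(\varepsilon))U(\sqrt\tau y)$ by (10).

Let $\exp(-W)$ be the density of $\ell$. By Lemma A.1, $W\in\mathcal S_\varepsilon$. Let $t_*$ minimize $W$, and define $\sigma>0$ by $W(t_*+\sigma)=W(t_*)+\frac12$. By (10),

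$$W(t_*+\sigma s)-W(t_*)=\tfrac12s^2\exp\big(\vartheta\varepsilon(5+|\log|s||)\big).\tag{16}$$

So the first three moments of $(\ell-t_*)/\sigma$ differ from the standard Gaussian moments by $O(\varepsilon)$. Thus

$$\kappa_1=t_*+O(\varepsilon\sigma),\qquad\kappa_2=(1+O(\varepsilon))\sigma^2,\qquad\kappa_3=O(\varepsilon\sigma^3).$$

This proves the last estimate. It remains to locate $t_*$ and $\sigma$.

Let $a$ minimize $U$ on one of the hyperplanes $\ell=\pm h$, and let $b\in\ker\ell$. Then $U(a)=(1+O(\varepsilon))m$ and $U'(a)[b]=0$. Hence

$$D_U(b,a)=U(b)+D_U(0,a)=(1+O(\varepsilon))(U(a)+U(b)).$$

Lemma 2.2 for the function $D_U(a+\cdot,a)$ gives $\frac12(U(a)+U(b))-U(\frac{a+b}2)=(\frac14+O(\varepsilon))D_U(b,a)$. One more application of (10) yields

$$U(a+b)=(1+O(\varepsilon))(U(a)+U(b)).$$

Integrating over $b$, we obtain $W(\pm h)-W(0)=\tau m(1+O(\varepsilon))$. In particular $|t_*|<h$.

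Put $\phi=D_W(\cdot,0)$. Then $\phi(h)+\phi(-h)\asymp m$, and by (10) the difference $\phi(h)-\phi(-h)$ is $O(\varepsilon m)$. It follows that $hW'(0)=O(\varepsilon m)$. Further,

$$|W'(0)t_*|=t_*\phi'(t_*)\ge\phi(t_*)\ge cm|t_*/h|^{2+\varepsilon}.$$

Hence $|t_*/h|^{1+\varepsilon}=O(\varepsilon)$, and so $t_*=O(\varepsilon h)$. Since $0\le W(0)-W(t_*)\le|W'(0)t_*|$, we get $W(h)-W(t_*)=\tau m(1+O(\varepsilon))$. Inserting this into (16) gives $h^2/\sigma^2=2\tau m\exp(O(\varepsilon\log2m))$, and in particular $\sigma=O(h)$. The two remaining estimates follow. □

**Lemma 5.2.** *Let $f\in\mathcal S_\varepsilon$ be admissible with $\varepsilon$ small. Suppose either that $\varepsilon\log n=O(1)$, or that*

$$f-\tfrac12\|\cdot\|_2^2\quad\text{and}\quad\tfrac{1+\varepsilon}2\|\cdot\|_2^2-f\quad\text{are convex}.\tag{17}$$

*Then $\nu_{opt}(K_f)\le2+C(n^{1/3}\varepsilon+n\varepsilon^3)$.*

*Proof.* For a number $M>0$ to be chosen, set

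$$g_\lambda(y)=\frac1M\log\int_{\mathbb R^d}\exp\big(M\lambda(\langle y,\theta\rangle-f^*(\theta))\big)\,d\theta+\frac d{2M}\log\lambda.$$

The last term cancels the dependence on $\lambda$ of the volume factor which the integral has for quadratic $f$. A positive logarithmic term lowers the parameter in a similar way in [9, eq. (24)].

Fix $y,\lambda$ and $a\neq0$. Put $\theta_0=f'(y)$, $U=M\lambda D_{f^*}(\theta_0+\cdot,\theta_0)$ and $\ell=M\lambda\langle a,\cdot\rangle$. Then $U\in\mathcal S_\varepsilon$ and

$$g_{\tau\lambda}(y+sa)=\tau\lambda\big(f(y)+sf'(y)[a]\big)+\frac1M\log\int\exp(s\tau\ell-\tau U)+\frac d{2M}\log(\tau\lambda).$$

The $j$-th derivative of the middle term at $s=0$ is $\tau^j\kappa_j/M$. By Lemma 5.1 with $m=d$ and $L=\log2d$,

$$g''_{\tau\lambda}(y)[a]=\tau\frac{h^2}{2dM}\exp(O(\varepsilon L)).$$

Under (17) this holds with $L=1$. Indeed, the Hessian of $U$ then lies between $M\lambda(1+\varepsilon)^{-1}I$ and $M\lambda I$. The Brascamp–Lieb variance inequality [4] and the Cramér–Rao inequality give $\tau\kappa_2=(1+O(\varepsilon))\|\ell\|_2^2/(M\lambda)$, and $h^2/(2d)$ obeys the same estimate.

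In both cases $\varepsilon L=O(1)$, so $h\asymp\sqrt{dM}\,|a|$ and $\kappa_2\asymp M|a|^2$. Lemma 5.1 now shows that (12) holds with

$$\alpha=O\big(\varepsilon d/M+\varepsilon\sqrt{d/M}\big),\qquad\beta=O\big(\varepsilon L+\varepsilon\sqrt M\big).$$

Take $M=d^{2/3}+A\varepsilon d$, with an absolute constant $A$ large enough to make $\alpha$ small. With $w=\varepsilon d^{1/3}$ we have $\alpha+\beta=O(w+w^{3/2})$. Lemma 4.2 gives $\nu_{opt}\le2+O(w+w^3)$. □

For larger $\varepsilon$ we rescale the universal barrier.

**Lemma 5.3.** *If $f\in\mathcal S_\varepsilon$ is admissible with $\varepsilon$ small, then $\nu_{opt}(K_f)\le(\sqrt2+C\varepsilon\sqrt n)^2$.*

*Proof.* The function $F(x)=\log\int_{K_f^*}\exp(-\langle p,x\rangle)\,dp$ has positive definite Hessian and satisfies (2) and (3) with $\nu=n$. Fix $x$ and let $\xi$ be uniformly distributed on $B=\{p\in K_f^*\mid\langle p,x\rangle=1\}$. Since $f^*\in\mathcal S_\varepsilon$, Lemma 3.3 gives a point $o\in B$ with squared gauge $U\in\mathcal S_{C\varepsilon}$.

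Let $m=n-1$, and let $R>0$ be independent of $\xi$, with $R^2$ gamma distributed of shape $\frac m2+1$. Then $R(\xi-o)$ has density proportional to $\exp(-U)$. We have $\mathbb ER\ge c\sqrt m$ and $h=\sqrt m\max_{B-o}\ell$. So the estimate of $\kappa_1$ in Lemma 5.1, applied to all $\ell$, shows that the centroid $o'$ of $B$ satisfies $\pm(o'-o)\in O(\varepsilon)(B-o)$.

By Lemma 3.3 we may therefore apply Lemma 5.1 to $R(\xi-o')$, which has mean zero. Since $\mathbb ER^3\ge(\mathbb ER^2)^{3/2}$, the estimate of $\kappa_3$ yields

$$|\mathbb E\,\ell(\xi-o')^3|\le C\varepsilon\big(\mathbb E\,\ell(\xi-o')^2\big)^{3/2}\qquad\text{for all linear }\ell.$$

If $F'(x)[u]=0$, then $\langle o',u\rangle=0$, and integration along rays gives

$$F''[u]=n(n+1)\,\mathbb E\langle\xi,u\rangle^2,\qquad F'''[u]=-n(n+1)(n+2)\,\mathbb E\langle\xi,u\rangle^3.$$

Hence Lemma 2.1 applies with $N=n$ and $\gamma=O(\varepsilon\sqrt n)$. □

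Combining these results, we arrive at the converse of the cross-ratio bound.

**Theorem 5.4.** *There is an absolute constant $C$ such that every regular convex cone $K\subset\mathbb R^n$, $n\ge3$, with $\varepsilon=\nu_*(K)-2$ satisfies*

$$\nu_{opt}(K)-2\le\begin{cases}C(n^{1/3}\varepsilon+n\varepsilon^3),&\varepsilon\le1/\log n;\\ Cn\varepsilon^2\le Cn\varepsilon^3\log n,&\varepsilon\ge1/\log n.\end{cases}$$

*Proof.* If $\varepsilon$ is not small, both estimates follow from $\nu_{opt}\le n$. Otherwise Lemmas 3.1 and 3.2 give $K=K_f$ with $f\in\mathcal S_{C\varepsilon}$. The first case is then Lemma 5.2. In the second case $\varepsilon\sqrt n\ge1$, and we apply Lemma 5.3. □

## 6 A lower bound which is tight near the Lorentz cone

The proof of Lemma 3.2 tests $f$ on one line at a time. In this section we test it on arbitrary finite configurations, which removes the dependence on the dimension.

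Let $f$ be admissible. For $\lambda>0$ let $\mathcal G_\lambda$ be the convex set of $C^3$ functions $g$ on $\mathbb R^d$ such that $|g'''(y)[a]|\le1$ whenever $\lambda D_f(y+a,y)\le1$. For a finitely supported signed measure $\mu\ne0$ on $\mathbb R^d$ with total variation $|\mu|$, put

$$\|\mu\|_\lambda=\sup_{g\in\mathcal G_\lambda}\int g\,d\mu,\qquad\zeta(f)=\sup_{\lambda,\mu}\frac{\lambda\int f\,d\mu}{|\mu|+\|\mu\|_\lambda}.$$

Only measures which annihilate the quadratic polynomials contribute. For $f=\|\cdot\|_2^2$, the quantity $\|\mu\|_1$ is Zolotarev's distance of order 3 [19] between the positive and negative parts of $\mu$.

**Theorem 6.1.** *For every round cone $K=K_f$,*

$$\min\big(1,\ \nu_{opt}(K)-2\big)\asymp\min\big(1,\ \nu_*(K)-2+\zeta(f)\big),$$

*with constants independent of $K$ and $n$.*

*Proof.* Let $F$ be a barrier with parameter $\nu=2+\gamma$, where $\gamma$ is small. Then $\nu_*-2\le\gamma$, and $f\in\mathcal S_{C\gamma}$ by Lemma 3.2. We show that $\zeta(f)=O(\gamma)$. As $K_{\lambda f}$ is isomorphic to $K_f$, it suffices to treat $\lambda=1$.

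For $\tau\in[1,2]$ put $g_\tau(y)=\min_t(\tau t+F(1,y,t))$. Write the minimizing point as $x=u_0+\delta e$ with $u_0=(1,y,f(y))$, and let $p=-F'(x)$. Then $\langle p,e\rangle=\tau$, and (8) gives $1\le\tau\delta\le1+\gamma$. Since $\partial_\tau g_\tau=f+\delta$, we obtain

$$0\le g_2-g_1-\log2-f\le\gamma.\tag{18}$$

We claim that $g_\tau'''(y)[a]=O(\gamma)$ if $D_f(y+a,y)=1$. Put $u_1=(0,a,f'(y)[a])$. By (10), the boundary points over $y+sa$, $|s|\le1$, are

$$u(s)=u_0+su_1+(s^2+O(\gamma))e.$$

The values of $p$ at $u_0$, $e$ and $u(1)+u(-1)$ are $O(1)$. By (5), the vectors $u_0$, $u(\pm1)$ and hence $u_1$ have local norm $O(1)$, and $\|e\|\asymp1$. Consider the bilinear form $Q(u,u')=\langle p,u\rangle\langle p,u'\rangle-F''[u,u']$. By (5), its value on the diagonal at $u_0+su_1+s^2e$ is $O(\gamma)$ for $|s|\le1$. The two leading coefficients of this quartic polynomial give $Q(e,e)=O(\gamma)$ and $Q(u_1,e)=O(\gamma)$.

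By (7), $g_\tau'''[a]=F'''[v]$, where $v=u_1+be$ is $F''$-orthogonal to $e$. Thus $\|v\|$ and $b$ are $O(1)$, and $\tau\langle p,v\rangle=Q(v,e)=O(\gamma)$. In the decomposition $v=u-sx$ with $F'[u]=0$ we therefore have $s=O(\gamma)$. Formula (6) and Lemma 2.1 give $F'''[v]=O(\gamma)$, as claimed. Together with (18) this yields $\int f\,d\mu\le C\gamma(|\mu|+\|\mu\|_1)$ whenever $\|\mu\|_1$ is finite.

Conversely, let $Z>\nu_*-2+\zeta(f)$ be small. We show that $\nu_{opt}\le2+O(Z)$. Fix $\lambda$. For a finite set $Y\subset\mathbb R^d$, the separation theorem in $\mathbb R^Y$ gives a $g\in Z\mathcal G_\lambda$ with $|g-\lambda f|\le Z$ on $Y$. Let $Y$ increase to a dense set. The third derivatives of these functions are locally uniformly bounded, so a subsequence converges in $C^2_{loc}$. The limit is within $Z$ of $\lambda f$, has a locally Lipschitz Hessian, and obeys the bound on the third derivative almost everywhere.

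Mollify this limit on the members of a locally finite cover and recombine the pieces by a partition of unity. The terms in which a derivative falls on the partition involve only derivatives of order at most 2 of the mollification errors, and can be made arbitrarily small. We obtain $\hat g_\lambda\in2Z\mathcal G_\lambda$ with $|\hat g_\lambda-\lambda f|\le2Z$. Put $g_\lambda=2^{-j}\lambda\hat g_{2^j}$ for $2^j\le\lambda<2^{j+1}$. Then $g_\lambda\in4Z\mathcal G_\lambda$ and $|g_\lambda-\lambda f|\le4Z$.

Fix $y,\lambda$ and $\tau\in[\frac12,2]$, and scale $a$ so that $\lambda D_f(y+a,y)=1$. By Lemmas 3.2 and 2.2, $\lambda D_f(y+sa,y)=s^2+O(Z)$ for $|s|\le3$. By convexity $\tau\lambda D_f(y+sa+ca,y+sa)\le1$ for $|s|\le1$ and some absolute $c>0$. Hence $g'''_{\tau\lambda}(y+sa)[a]=O(Z)$ for $|s|\le1$. The quadratic Taylor polynomial of $s\mapsto g_{\tau\lambda}(y+sa)$ at 0 therefore differs from

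$$\tau\lambda\big(f(y)+sf'(y)[a]\big)+\tau s^2$$

by $O(Z)$ on $[-1,1]$, and so do its coefficients. Thus $|a|^2=2+O(Z)$, and Assumption 4.1 holds with $\alpha,\beta=O(Z)$. Lemma 4.2 completes the proof. □

## 7 Examples

### 7.1 A perturbed Lorentz cone

Let $y_+$ denote the componentwise positive part of $y$, and let $K_{n,\varepsilon}=K_f$ with

$$f(y)=\tfrac12\|y\|_2^2+\tfrac\varepsilon2\|y_+\|_2^2.$$

The obstruction we exhibit on this cone is related to the failure of uniform smooth approximation in Hilbert space, found by Nemirovskii and Semenov [13].

**Theorem 7.1.** *There is an absolute $\varepsilon_0>0$ such that for all $n\ge3$ and $0<\varepsilon\le\varepsilon_0$*

$$\nu_*(K_{n,\varepsilon})-2\asymp\varepsilon,\qquad\nu_{opt}(K_{n,\varepsilon})-2\asymp n^{1/3}\varepsilon+n\varepsilon^3.$$

*Proof.* The function $f$ satisfies (17), so $f\in\mathcal S_\varepsilon$. Lemmas 3.3 and 5.2 give the upper bounds. For a coordinate vector $a$ we have $f(a)=(1+\varepsilon)f(-a)$. Lemmas 3.2 and 2.2 therefore give $\nu_*-2\ge c\varepsilon$.

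For $s>0$ define, in terms of Dirac measures on $\mathbb R$,

$$\mu_+=\tfrac34\delta_{-s}+\tfrac14\delta_s,\qquad\mu_-=\tfrac14\delta_{-2s}+\tfrac34\delta_0,\qquad\mu=\mu_+^{\otimes d}-\mu_-^{\otimes d}.$$

Integration against $\mu_+-\mu_-$ is one quarter of a third difference with step $s$. Replacing the factors one at a time, as in Lindeberg's method, we get for every $C^3$ function $g$

$$\int g\,d\mu\le\frac{ds^3}4\max_i\sup|\partial_i^3g|,\qquad\int\|y\|_2^2\,d\mu=0,\qquad\int\|y_+\|_2^2\,d\mu=\frac{ds^2}4.\tag{19}$$

Since $D_f(y+a,y)\le1$ for unit vectors $a$, we have $\|\mu\|_1\le ds^3/4$. The choice $s=d^{-1/3}$ gives $\zeta(f)\ge w/18$, where $w=\varepsilon d^{1/3}$. By Theorem 6.1,

$$\nu_{opt}-2\ge c\min(1,w).\tag{20}$$

For large $w$ the Hessian of a barrier is no longer under control, and we cut it off by a Moreau envelope. Let $F$ be any barrier, with parameter $\nu$, and put

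$$J(y',t)=t+\tfrac12\|y-y'\|_2^2,\qquad\tilde g_\tau(y)=\min_{y',t}\big(\tau J(y',t)+F(1,y',t)\big).$$

By (7), $\tilde g_\tau$ satisfies (1). It also satisfies $\tilde g_\tau''\preceq\tau I$, so $|\partial_i^3\tilde g_\tau|\le2\tau^{3/2}$. The minimum of $J$ on the epigraph of $f$ is

$$\tilde f(y)=\tfrac14\|y\|_2^2+\tfrac b2\|y_+\|_2^2,\qquad b=\frac\varepsilon{2(2+\varepsilon)}.$$

Let $x=(1,y',t)$ be the minimizer defining $\tilde g_\tau(y)$, and let $p=-F'(x)$. Then $\partial_\tau\tilde g_\tau(y)=J(x)$. For every point $u$ of the cone with first coordinate 1, convexity and the optimality condition give $J(x)-J(u)\le\tau^{-1}\langle p,x-u\rangle\le\nu/\tau$. Hence $g=\tilde g_2-\tilde g_1$ satisfies $0\le g-\tilde f\le\nu$ and $|\partial_i^3g|\le8$. By (19),

$$\frac{bds^2}8=\int\tilde f\,d\mu\le\nu+2ds^3.$$

The choice $s=b/32$ yields $\nu\ge2^{-14}db^3\ge cw^3$. For $w\ge1$, inequality (20) gives $\nu_{opt}-2\ge c\,\nu_{opt}$. In all cases we thus obtain $\nu_{opt}-2\ge c(w+w^3)$. □

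**Corollary 7.2.** *For every $k\ge3$ and $\eta>0$ there is a $c_{k,\eta}>0$ such that for every $n\ge k$ some round cone in $\mathbb R^n$ has $\nu_{opt}\ge c_{k,\eta}n$, while all its $k$-dimensional linear sections through interior points have $\nu_{opt}\le2+\eta$.*

*Proof.* The sections of $K_{n,\varepsilon}$ have $\nu_*\le2+C\varepsilon$. Choose $\varepsilon$ in terms of $k$ and $\eta$ by Theorem 5.4, and apply Theorem 7.1. □

Consequently every lower bound derived from sections of bounded dimension can be off by a factor of order $n$.

### 7.2 Bodies with pinched curvature

**Corollary 7.3.** *Let $B\subset\mathbb R^{n-1}$ be a convex body with $C^2$ boundary whose principal curvatures lie in $[1,1+\varepsilon]$, with $\varepsilon$ small. Then the cone $K$ over $B$ has $\nu_*(K)\le2+C\varepsilon$. In particular, if $\varepsilon\le n^{-1/3}$, then $\nu_{opt}(K)$ is bounded by an absolute constant.*

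*Proof.* For $\xi,\xi'\in\partial B$ let $T(\xi,\xi')$ be the distance from $\xi$ to the tangent plane at $\xi'$. By Blaschke's rolling theorem, $B$ lies between the balls of radii $(1+\varepsilon)^{-1}$ and 1 tangent at $\xi'$. So $2T(\xi,\xi')/\|\xi-\xi'\|_2^2\in[1,1+\varepsilon]$.

Write $K=K_f$, where $e$ corresponds to a point $\xi_0\in\partial B$ and $\lambda=T(\cdot,\xi_0)$ on $B$. If $y,y'$ correspond to $\xi,\xi'$, then

$$D_f(y,y')=\frac{T(\xi,\xi')}{T(\xi,\xi_0)\,T(\xi_0,\xi')}.$$

Hence $f\in\mathcal S_{C\varepsilon}$, and Lemma 3.3 gives the first claim. The second follows from Lemma 5.2. □

No bound on the derivatives of the curvature is needed here.

## A Marginals of functions in $\mathcal S_\varepsilon$

In this section we show that integrating out variables does not increase the asymmetry of the Bregman divergence. The method is that of Cordero-Erausquin and Maurey [7], and it rests on the following formula of Borell [7, Lemmas 2.1 and 2.3]. Let $(b_r)$ be a standard Brownian motion in $\mathbb R^k$, and let $V$ be continuous, bounded below and of at most exponential growth. Then

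$$-\log\mathbb E\exp(-V(b_T))=\inf_u\mathbb E\Big[V\Big(b_T+\int_0^Tu\,dr\Big)+\frac12\int_0^T\|u\|_2^2\,dr\Big],\tag{21}$$

where $u$ runs through the progressively measurable square integrable drifts.

**Lemma A.1.** *Let $U\in\mathcal S_\varepsilon$ be a function on $\mathbb R\times\mathbb R^k$ with $\varepsilon$ small, $U(0)=0$ and $U>0$ elsewhere. Then $W(t)=-\log\int\exp(-U(t,y))\,dy$ belongs to $\mathcal S_\varepsilon$.*

*Proof.* We first note that on $\mathbb R$ the class $\mathcal S_\varepsilon$ is closed under finite pointwise limits. Such a limit $\phi$ is convex and satisfies (9) at all pairs of points of differentiability. Suppose that $\phi'$ jumps by $\Delta>0$, say at 0. Let $a\uparrow0$ and $b>0$ be points of differentiability. The limit of $D_\phi(b,a)$ is at least $\Delta b$, while that of $D_\phi(a,b)$ is $o(b)$ as $b\downarrow0$. This contradicts (9), so $\phi$ is differentiable.

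Put $W_T(t)=-\log\mathbb E\exp(-U(t,b_T))$. This function is convex by Prékopa's theorem. By (10), $U$ has polynomial growth, so (21) applies. Fix $t_0\ne t_1$ and drifts $u_0,u_1$ which are optimal for $W_T(t_0),W_T(t_1)$ up to an error $\eta>0$. Let $X_i=(t_i,b_T+\int_0^Tu_i\,dr)$, and for $s\in\mathbb R$ define

$$j_\eta(s)=\mathbb E\Big[U\big((1-s)X_0+sX_1\big)+\frac12\int_0^T\|(1-s)u_0+su_1\|_2^2\,dr\Big].$$

Convexity and (10) give $0\le j_\eta(s)\le C_s(j_\eta(0)+j_\eta(1))$, where $C_s$ depends only on $s$. As a finite expectation of functions in $\mathcal S_\varepsilon$, the function $j_\eta$ lies in $\mathcal S_\varepsilon$. By (21) it majorizes $W_T((1-s)t_0+st_1)$.

Along a subsequence $\eta\to0$ the convex functions $j_\eta$ converge to some $j\in\mathcal S_\varepsilon$. This function touches $s\mapsto W_T((1-s)t_0+st_1)$ from above at $s=0$ and $s=1$. A convex function touched from above by a differentiable one is differentiable at the point of contact, with the same derivative. Hence $D_{W_T}(t_0,t_1)=D_j(0,1)$ and $D_{W_T}(t_1,t_0)=D_j(1,0)$, which shows that $W_T\in\mathcal S_\varepsilon$.

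Finally, $W_T-\frac k2\log(2\pi T)\to W$ as $T\to\infty$ by monotone convergence, and therefore $W\in\mathcal S_\varepsilon$. □
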